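# ON GLOBALLY CONVERGENT NEWTON METHODS FOR STRONGLY MONOTONE VARIATIONAL INEQUALITIES WITH UNKNOWN MODULUS

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton's method with a line search on the regularized gap function solves smooth strongly monotone variational inequalities globally and quadratically, but that function must be tuned to the modulus $\mu$ of strong monotonicity. We determine when the tuning can be avoided. We consider all continuous merit functions that depend only locally on the mapping and decrease along the Newton direction for every smooth strongly monotone mapping. One of them makes the backtracking Newton method quadratically convergent for all such mappings if and only if the relative boundary of the constraint set contains no line segment. Thus the modulus can be dispensed with on an ellipsoid, but not on a square. When there is such a segment, we determine the order of the loss. Let $L$ be a Lipschitz constant of the Jacobian. For every merit function in this class, halving the error may take $\Omega(L/\mu)$ descent steps along Newton directions, even arbitrarily close to the solution. Conversely, a Goldstein search on a gap function converges $m$-step quadratically with $m=O(1+L/\mu)$. The implied constants depend only on the set and the position of the solution.

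**Keywords:** Nonlinear programming, variational inequality, Newton's method, merit function, Maratos effect

## 1. Introduction

Let $S\subset\Re^n$ be a closed convex set with more than one point, and let $F:\Re^n\to\Re^n$ have Jacobian $J(x)=\nabla F(x)^T$. We seek a point $x^*\in S$ satisfying the variational inequality

$$\langle F(x^*),y-x^*\rangle\ge 0\quad\text{for all }y\in S. \tag{1.1}$$

Newton's method moves from $x\in S$ to the point $N(x)\in S$ determined by

$$\langle F(x)+J(x)(N(x)-x),\,y-N(x)\rangle\ge0\quad\text{for all }y\in S. \tag{1.2}$$

If $F$ is strongly monotone and $J$ is locally Lipschitz continuous, this iteration converges quadratically near $x^*$ [5]. To obtain convergence from remote points, one searches along the Newton direction $d(x)=N(x)-x$ for a lower value of a merit function.

Two merit functions are classical for this purpose. Marcotte and Dussault [8] used the gap function. It has no parameter, but their proof that unit steps are eventually taken requires a polyhedral set and strict complementarity. Taji, Fukushima and Ibaraki [13] used Fukushima's regularized gap function [3], and Taji [12] proved that their method converges quadratically without either assumption. However, the regularizing matrix $G$ must satisfy $\|G\|<2\mu$, where $\mu$ is the modulus of strong monotonicity. The need to know $\mu$ is left as an open issue in [12], and the restriction is still present in recent uses of the method [1].

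In this paper, we ask whether any merit function has the advantages of both. We call a merit function *modulus-free* if it is continuous, depends only locally on $F$, and decreases along the Newton direction for every smooth strongly monotone $F$ (Definition 2.1). The answer depends on whether $S$ has a *flat*, that is, a segment of positive length in its relative boundary. For mappings that are strongly monotone on $\Re^n$ and have a locally Lipschitz Jacobian, we prove the following.

1. If $S$ has no flat, an explicit modulus-free merit function gives global and quadratic convergence (Theorem 3.1).
2. If $S$ has a flat, then for every modulus-free merit function the backtracking method of [13] fails to converge Q-superlinearly on some $C^\infty$ problem (Theorem 3.3).
3. On a set with a flat, the loss is of order $L/\mu$, where $L$ is a Lipschitz constant of $J$. For every modulus-free merit function and all step sizes, that many descent steps may be needed to halve an arbitrarily small error (Theorem 3.2). With a Goldstein search on a gap function, $O(1+L/\mu)$ steps suffice to square a small error (Theorem 3.4). The constants depend on $S$ and $x^*$.

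Apart from affine sets, all polyhedra and all closed convex cones of dimension at least two have flats. Polyhedra, for which quadratic convergence was first proved, are therefore on the negative side. The same argument shows that, on sets with a flat, the regularized gap function makes the best possible use of a small lower bound on $\mu$, up to a constant factor (Corollary 3.1).

The negative results concern one fixed merit function and steps along Newton directions. Known ways of avoiding the modulus leave this class. They change the regularization during the run [14], switch to a gradient direction [9], search along a curved path [10], or take proximal and projection steps [11]. The rejection of good unit steps is known in nonlinear programming as the Maratos effect [7], and it can be avoided by letting the merit function increase temporarily [2]. Lee and Wright [6] avoid it for convex optimization, where the objective is available as a merit function. We know of no earlier result showing that this effect is unavoidable for a general class of merit functions for (1.1).

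We use the following notation. The symbol $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\operatorname{ri}S$ and $\operatorname{rbd}S$ are the relative interior and relative boundary of $S$. Superscripts index iterates and subscripts index coordinates. Finite termination at $x^*$ counts as convergence of any order.

## 2. Preliminaries

In this section, we collect some estimates for the Newton step and define the merit functions and the algorithm to be studied. The following assumption is in force throughout.

**Assumption A** The mapping $F$ is continuously differentiable, $J$ is locally Lipschitz continuous, and for some $\mu>0$,

$$\langle F(y)-F(x),y-x\rangle\ge\mu\|y-x\|^2\quad\text{for all }x,y\in\Re^n.$$

Then $\langle J(x)h,h\rangle\ge\mu\|h\|^2$ for all $h$, and both (1.1) and (1.2) have unique solutions [5]. For $x\in S$ and $t\in[0,1]$ we write

$$r=\|x-x^*\|,\qquad x_t=x+t\,d(x),\qquad e_t=F(x_t)-F(x)-tJ(x)d(x).$$

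Part (b) of the next lemma is essentially the computation behind the descent property in [8]. The other parts are standard.

**Lemma 2.1** *Let $x\in S$ and $t\in[0,1]$.*

*(a) $\langle F(x),x-x^*\rangle\ge\mu r^2$.*

*(b) For every $y\in S$,*

$$\langle F(x_t),x_t-y\rangle\le(1-t)\langle F(x),x-y\rangle+\|e_t\|\,\|x_t-y\|. \tag{2.1}$$

*(c) If $J$ is $L$-Lipschitz on the ball of radius $r$ about $x^*$, then $\|N(x)-x^*\|\le Lr^2/(2\mu)$. If also $Lr\le\mu/2$, then*

$$\|x_t-x^*\|\le(1-t/2)r,\qquad \|e_t\|\le Lt^2r^2. \tag{2.2}$$

*(d) If $x$ ranges over a bounded set, so does $x_t$, and $\|e_t\|\le Ct^2r^2$ for a constant $C$.*

**Proof.** Part (a) follows from (1.1) and strong monotonicity.

Write $d=d(x)$ and $J=J(x)$. Then

$$\langle F(x)+tJd,x_t-y\rangle=(1-t)\langle F(x),x-y\rangle+t\langle F(x)+Jd,N(x)-y\rangle-t(1-t)\langle Jd,d\rangle .$$

The last two terms are nonpositive, which gives (b).

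Adding (1.1) with $y=N(x)$ to (1.2) with $y=x^*$ yields

$$\mu\|N(x)-x^*\|^2\le\langle F(x^*)-F(x)-J(x^*-x),N(x)-x^*\rangle .$$

This proves the first estimate in (c). If $Lr\le\mu/2$, it gives $\|N(x)-x^*\|\le r/4$ and $\|d\|^2\le2r^2$, and (2.2) follows.

On a bounded set the first estimate in (c) gives $\|d\|=O(r)$. Part (d) then follows because $J$ is Lipschitz on bounded sets. $\square$

For $\mu_0\ge0$, let $\mathcal F(\mu_0)$ be the class of $C^\infty$ mappings that are strongly monotone on $\Re^n$ with some modulus greater than $\mu_0$.

**Definition 2.1** A *merit function for* $\mathcal F(\mu_0)$ is a rule $\Psi$ assigning to each $F\in\mathcal F(\mu_0)$ a function $\Psi_F:S\to[0,\infty)$ with the following properties.

- **(M1)** $\Psi_F$ is continuous and vanishes exactly at the solution $x^*$.
- **(M2)** If $F$ and $\tilde F$ agree on a neighborhood of $x$, then $\Psi_F(x)=\Psi_{\tilde F}(x)$.
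- **(M3)** If $x\ne x^*$, there are arbitrarily small $t>0$ with $\Psi_F(x_t)<\Psi_F(x)$.

A merit function for $\mathcal F(0)$ is called *modulus-free*.

The rule may depend on $S$ in any way and may use derivatives of $F$ of all orders. It need not be differentiable or computable.

For example, the regularized gap function with $G=\sigma I$ is

$$f_\sigma(x)=\max_{y\in S}\Big\{\langle F(x),x-y\rangle-\frac\sigma2\|x-y\|^2\Big\}. \tag{2.3}$$

It is a merit function for $\mathcal F(\mu_0)$ when $0<\sigma\le2\mu_0$ [13]. For bounded $S$, the gap function $f_0$ is modulus-free.

A *forcing term* is a quantity $\Delta_F(x)$ that is positive for $x\ne x^*$ and local in the sense of (M2). With a general merit function and forcing term, the method of [13] reads as follows.

**GNEW$(\Psi,\Delta)$**

**Step 0** Take $x^0\in S$ and $\beta,\gamma\in(0,1)$, and put $k:=0$.

**Step 1** Compute $d^k:=N(x^k)-x^k$. Stop if $d^k=0$.

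**Step 2a** If $\Psi_F(x^k+d^k)\le\gamma\Psi_F(x^k)$, put $t_k:=1$ and skip Step 2b.

**Step 2b** Let $t_k$ be the first number $t$ among $1,\beta,\beta^2,\dots$ for which

$$\Psi_F(x^k+td^k)\le\Psi_F(x^k)-t\Delta_F(x^k).$$

**Step 3** Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one and go to Step 1.

We say that the method is *well defined* if Step 2b always terminates.

## 3. Main Results

### 3.1. A merit function that does not use the modulus

The modulus is needed for (2.3) because the regularizing term is convex in $x$. A term that is nonnegative and *concave* in $x$ loses at most the factor $1-t$ along a step, which is what (2.1) can tolerate. We build a merit function from such a term.

Put $\omega(y)=1+\|y\|^2$. If $S$ is bounded, $\omega\equiv1$ may be used instead. In either case

$$\Lambda(x)=\max_{y\in S}\frac{\|x-y\|}{\omega(y)}$$

is finite, positive and continuous. Let $K:S\times S\to[0,\bar K]$ be continuous and satisfy the following conditions.

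- **(K1)** $K(\cdot,y)$ is concave for every $y$.
- **(K2)** $K(x,y)>0$ if $x\ne y$ and the segment $[x,y]$ is not a flat.
- **(K3)** For some $C_0$, $K(x,y)\le C_0\|x-y\|$ for all $x\in S$ and $y\in\operatorname{rbd}S$.

Such a function exists for every $S$. Take $K\equiv1$ if $S$ is affine, and otherwise

$$K(x,y)=\min\Big\{1,\ \operatorname{dist}\Big(\frac{x+y}2,\operatorname{rbd}S\Big)\Big\}. \tag{3.1}$$

The distance to $\operatorname{rbd}S$ is concave on $S$, which gives (K1). If the midpoint of a segment in $S$ lies in $\operatorname{rbd}S$, so does the whole segment, which gives (K2). Condition (K3) holds with $C_0=1/2$.

We now define

$$\Psi_F(x)=\min\big\{\sigma\ge0\ \big|\ \langle F(x),x-y\rangle\le\sigma^2\omega(y)+\sigma K(x,y)\text{ for all }y\in S\big\}, \tag{3.2}$$

$$\Delta_F(x)=\frac{\Psi_F(x)^2}{4\Psi_F(x)+2\bar K}. \tag{3.3}$$

**Lemma 3.1** *The function (3.2) satisfies (M1)–(M3) for every $F$ satisfying Assumption A. Moreover, for $x\neq x^*$ and $t\in[0,1]$,*

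$$\Lambda(x_t)\|e_t\|\le\frac t2\Psi_F(x)^2\quad\Longrightarrow\quad\Psi_F(x_t)\le\Psi_F(x)-t\Delta_F(x). \tag{3.4}$$

**Proof.** Put $a=\max\{0,\langle F(x),x-y\rangle\}$. Then $\Psi_F(x)$ is the supremum over $y\in S$ of

$$\frac{\sqrt{K(x,y)^2+4\omega(y)a}-K(x,y)}{2\omega(y)}.$$

This expression is continuous in $(x,y)$. It is at most $\sqrt{a/\omega(y)}$, which tends to zero as $\|y\|\to\infty$, locally uniformly in $x$. Hence $\Psi_F$ is finite and continuous. It vanishes exactly when $x$ solves (1.1). Thus (M1) holds, and (M2) is clear.

Write $\sigma=\Psi_F(x)$, $\Delta=\Delta_F(x)$ and $\sigma'=\sigma-t\Delta>0$. By (K1) and $K\ge0$, we have $K(x_t,y)\ge(1-t)K(x,y)$. Since $\omega\ge1$,

$$\begin{aligned}\sigma'^2\omega(y)+\sigma'K(x_t,y)&\ge\sigma^2\omega(y)+(1-t)\sigma K(x,y)-t\Delta(2\sigma+\bar K)\omega(y)\\&=(1-t)\big(\sigma^2\omega(y)+\sigma K(x,y)\big)+\tfrac t2\sigma^2\omega(y).\end{aligned}$$

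Under the hypothesis of (3.4), the last expression is at least $\langle F(x_t),x_t-y\rangle$, by (2.1). This proves (3.4). As $\|e_t\|=O(t^2)$, (M3) follows. $\square$

**Theorem 3.1** *Suppose that Assumption A holds. Then GNEW with (3.2) and (3.3) is well defined and converges to $x^*$ from every $x^0\in S$. If no flat of $S$ contains $x^*$, then*

$$\Psi_F(N(x))/\Psi_F(x)\to0\quad\text{as }x\to x^*\text{ in }S\setminus\{x^*\}. \tag{3.5}$$

*In that case Step 2a accepts the unit step throughout a neighborhood of $x^*$, and the convergence is Q-quadratic.*

**Proof.** The method is well defined by (3.4). Taking $y=x^*$ in (3.2) gives

$$\mu r^2\le\Psi_F(x)^2\omega(x^*)+\Psi_F(x)K(x,x^*). \tag{3.6}$$

Since $\Psi_F(x^k)$ decreases, the iterates are bounded. Suppose that $\Psi_F(x^k)$ stayed above a positive number. By (3.4) and Lemma 2.1(d), so would $t_k$. Each iteration would then reduce $\Psi_F$ by at least a fixed positive amount, which is impossible. Hence $\Psi_F(x^k)\to0$, and $x^k\to x^*$ by (3.6).

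We next show that $\Psi_F(x)/r$ is bounded away from zero near $x^*$. If $x^*\in\operatorname{rbd}S$, this follows from (3.6) and (K3). If $x^*\in\operatorname{ri}S$, there is $\rho>0$, independent of $x$, such that $y=x^*-\rho(x-x^*)/r$ belongs to $S$. For this $y$, Lemma 2.1(a) gives

$$\mu\rho r\le\langle F(x),x-y\rangle\le\Psi_F(x)^2\omega(y)+\Psi_F(x)\bar K .$$

Since $\omega(y)$ is bounded, the claim follows again.

It remains to show that $\Psi_F(N(x))=o(r)$. Let $L>0$ be a Lipschitz constant of $J$ near $x^*$. By (2.1) and (2.2), for small $r$,

$$\langle F(N(x)),N(x)-y\rangle\le Lr^2\|N(x)-y\|\quad\text{for all }y\in S. \tag{3.7}$$

Fix $\varepsilon>0$ and put

$$Y=\{y\in S\mid 2L\|x^*-y\|\ge\varepsilon^2\omega(y)\}.$$

For $y\notin Y$, the right side of (3.7) is at most $(\varepsilon r)^2\omega(y)$ as soon as $2L\|N(x)-x^*\|\le\varepsilon^2$.

The set $Y$ is compact and does not contain $x^*$. Because no flat contains $x^*$, (K2) and continuity give $\kappa>0$ such that $K(N(x),y)\ge\kappa$ for all $y\in Y$ and all small $r$. For $y\in Y$ the right side of (3.7) is uniformly $O(r^2)$, so it is at most $\varepsilon rK(N(x),y)$ for small $r$.

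Hence $\Psi_F(N(x))\le\varepsilon r$ for small $r$, which proves (3.5). The rate follows from Lemma 2.1(c). $\square$

**Remark 3.1** With (3.1), evaluating (3.2) is in general a nonconvex problem. A practical choice exists if $S=\{x\mid c(x)\le0\}$, where $c(x)-\frac12\|x\|^2$ is a finite convex function. This covers finite intersections of solid ellipsoids. Take $\omega\equiv1$ and

$$K(x,y)=\tfrac12\|x-y\|^2-c(x).$$

Conditions (K1) and (K2) are immediate. Condition (K3) holds because $S$ is compact and $c$ is Lipschitz on $S$ and vanishes on $\operatorname{rbd}S$. For $x\ne x^*$, the value $\Psi_F(x)$ is then the unique positive root $\sigma$ of

$$f_\sigma(x)+\sigma c(x)=\sigma^2 .$$

Thus the parameter of the regularized gap function itself serves as the merit value. Comparing $\Psi_F(x)$ with a given positive number costs one projection onto $S$. $\square$

### 3.2. Sets with a flat

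We now consider arbitrary merit functions. The next lemma shows that derivatives of $F$ are of no use to them. It also allows us to compare merit values that belong to different problems.

**Lemma 3.2** *Let $\Psi$ be a merit function for $\mathcal F(\mu_0)$.*

*(a) There is a function $\psi$ on $S\times\Re^n$ such that $\Psi_F(x)=\psi(x,F(x))$ for all $F\in\mathcal F(\mu_0)$ and $x\in S$.*

*(b) Let $x,\bar x\in S$ and $v,\bar v\in\Re^n$ satisfy*

$$\langle\bar v,y-\bar x\rangle\ge0\ \text{ for all }y\in S,\qquad\langle v-\bar v,x-\bar x\rangle>\mu_0\|x-\bar x\|^2 .$$

*Then $\psi(\theta x+(1-\theta)\bar x,\ \theta v+(1-\theta)\bar v)<\psi(x,v)$ for $0<\theta<1$.*

**Proof.** (a) Every pair $(x,v)$ has the form $(x,F(x))$ with $F\in\mathcal F(\mu_0)$ affine. So let $F,\tilde F\in\mathcal F(\mu_0)$ satisfy $F(x)=\tilde F(x)$. We must show that their merit values at $x$ agree. If $x$ solves one problem, it solves both and both values are zero. Suppose it does not.

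Let $\mu>\mu_0$ be a common modulus, and let $\|F(z)-\tilde F(z)\|\le C\|z-x\|$ for $\|z-x\|\le1$. Choose $\eta>0$ with $C\eta<\mu-\mu_0$. Take a smooth $\xi:\Re\to[0,1]$ that equals $1$ on $(-\infty,-2]$, equals $0$ on $[0,\infty)$, and has $|\xi'|\le1$. For $0<\varepsilon<1$ put

$$\chi(z)=\xi\big(\eta\log(\|z-x\|/\varepsilon)\big),\qquad \hat F=\chi F+(1-\chi)\tilde F,$$

with $\chi(x)=1$. We have $\|\nabla\chi(z)\|\le\eta/\|z-x\|$. Hence the Jacobian of $\hat F$ is within $C\eta$ of a convex combination of those of $F$ and $\tilde F$, and $\hat F\in\mathcal F(\mu_0)$.

There is $y\in S$ with $\langle F(x),x-y\rangle>0$. For small $\varepsilon$ we therefore have $\langle\hat F(z),z-y\rangle>0$ on the ball $\|z-x\|\le2\varepsilon$, so this ball contains no solution for $\hat F$. By (M3), a minimizer $z$ of $\Psi_{\hat F}$ over the intersection of $S$ with this ball has $\|z-x\|=2\varepsilon$. By (M2),

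$$\Psi_F(x)=\Psi_{\hat F}(x)\ge\Psi_{\hat F}(z)=\Psi_{\tilde F}(z).$$

Letting $\varepsilon\to0$ gives $\Psi_F(x)\ge\Psi_{\tilde F}(x)$, and symmetry gives equality.

(b) Put $h=x-\bar x$, $\mu=\langle v-\bar v,h\rangle/\|h\|^2$ and $u=v-\bar v-\mu h$, so that $\langle u,h\rangle=0$. The affine mapping

$$F(z)=\bar v+\Big(\mu I+\frac{uh^T-hu^T}{\|h\|^2}\Big)(z-\bar x)$$

has modulus $\mu>\mu_0$ and solution $\bar x$, and $F(x)=v$. For this mapping $N(z)=\bar x$ for every $z$. By (M3), the minimum of $\Psi_F$ over the segment from $x$ to $\theta x+(1-\theta)\bar x$ is attained only at the latter point. $\square$

We next choose convenient coordinates. From now on $(a,q)$ abbreviates $(a,q,0,\dots,0)\in\Re^n$.

**Lemma 3.3** *If $S$ has a flat, then after a rigid motion there is $\ell_0>0$ such that*

$$\{(a,q)\mid 0\le a\le\ell_0,\ |q|\le4\ell_0\}\subset S\subset\{y\mid y_1\ge0\}. \tag{3.8}$$

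**Proof.** Move the midpoint of the flat to the origin. Let $T$ be the closure of the cone generated by $S$, and let $T^*=\{w\mid\langle w,h\rangle\ge0\text{ for all }h\in T\}$.

If $\operatorname{ri}T$ and $T^*$ were disjoint, there would be $w\ne0$ with $\langle w,\cdot\rangle\ge0$ on $T$ and $\langle w,\cdot\rangle\le0$ on $T^*$. Then $w\in T^*$ and $\|w\|^2\le0$, a contradiction. So we may take $\nu\in\operatorname{ri}T\cap T^*$.

Since $0\in\operatorname{rbd}S$, the cone $T$ is not a subspace, and hence $\nu\ne0$. Since $\nu\in\operatorname{ri}T$, a positive multiple of $\nu$ lies in $S$. Since $\nu\in T^*$, it is orthogonal to the flat. Take the first axis along $\nu$ and the second along the flat. Convexity then gives (3.8) for small $\ell_0$. $\square$

Assume (3.8), and let $\ell$, $L$ and $s$ satisfy

$$0<\ell\le\ell_0,\qquad L\ell\ge2,\qquad 0<s\le\frac1{2L}. \tag{3.9}$$

These imply $Ls^2/2+s^2/\ell\le Ls^2\le s/2\le\ell/8$. Choose a $C^\infty$ function $\varphi$ with $|\varphi'|\le1$, $|\varphi''|\le L$, and $\varphi(a)=La^2/2$ for $|a|\le2/(3L)$. Define two mappings

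$$F^\pm(x)=\big(x_1,\ x_2\mp2\ell\pm\varphi(x_1),\ x_3,\dots,x_n\big).$$

Each has modulus $1/2$ and an $L$-Lipschitz Jacobian of norm at most $2$. Their solutions are $(0,\pm2\ell)$. Put

$$w^\pm(s)=\Big(s,\ \pm\Big(2\ell-\frac{Ls^2}2-\frac{s^2}\ell\Big)\Big),\qquad B^\pm(s)=\{(a,q)\mid0\le a\le s,\ |q\mp2\ell|\le Ls^2\}.$$

Then $w^\pm(s)\in B^\pm(s)\subset S$ and $F^\pm(w^\pm(s))=(s,\mp s^2/\ell)$. The distance from $w^\pm(s)$ to the corresponding solution is at most $9s/8$.

For $x=(a,q)\in B^\pm(s)$, the linearization of $F^\pm$ at $x$ vanishes at a point of $B^\pm(s)$, which is therefore $N(x)$. Explicitly,

$$N(x)=\big(0,\pm(2\ell+La^2/2)\big),\qquad F_2^\pm(x_t)=(1-t)F_2^\pm(x)\pm\frac L2(ta)^2 . \tag{3.10}$$

In particular, damped Newton steps never leave $B^\pm(s)$.

By (3.10), a long step creates a residual parallel to the flat. The next lemma shows that such a residual makes the merit value larger than the starting value of the *other* problem.

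**Lemma 3.4** *Let $\Psi$ be a merit function for $\mathcal F(\mu_0)$. Suppose that (3.8) and (3.9) hold and that $s\ge6\ell\sqrt{\mu_0}$. Then for at least one of the two signs,*

$$x\in B^\pm(s),\quad\pm F_2^\pm(x)\ge5s^2/\ell\quad\Longrightarrow\quad\Psi_{F^\pm}(x)>\Psi_{F^\pm}(w^\pm(s)). \tag{3.11}$$

**Proof.** The hypotheses give $\mu_0<1/2$, so $F^\pm\in\mathcal F(\mu_0)$. They also give $26\ell^2\mu_0<s^2$.

Let $x=(a,q)\in B^+(s)$ and $v=F^+(x)=(a,p)$ with $p\ge5s^2/\ell$. Note that $\ell\le q\le3\ell$. We apply Lemma 3.2(b) twice.

First put

$$\theta=\frac{2s^2}{\ell p}\le\frac25,\qquad b=-\frac{\theta q}{1-\theta}\in[-2\ell,0],\qquad\lambda=\frac{2s-\theta a}{1-\theta}\in[0,4s],$$

and take $\bar x=(0,b)$ and $\bar v=(\lambda,0)$. By (3.8), $\bar x\in S$ and $\langle\bar v,y-\bar x\rangle=\lambda y_1\ge0$ on $S$. Also $\|x-\bar x\|^2\le26\ell^2$ and

$$\langle v-\bar v,x-\bar x\rangle=(a-\lambda)a+p(q-b)\ge-4s^2+5s^2=s^2 .$$

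Hence $\psi(x,v)>\psi(x',v')$, where

$$x'=(\theta a,0),\qquad v'=(2s,2s^2/\ell).$$

Second, take $\bar v=0$ and $\bar x=2w^-(s)-x'=(2s-\theta a,b')$. Here $-4\ell\le b'\le-3\ell$, so $\bar x\in S$. We have $\|x'-\bar x\|^2\le17\ell^2$ and

$$\langle v',x'-\bar x\rangle=2s(2\theta a-2s)-2s^2b'/\ell\ge2s^2 .$$

The midpoint of $(x',v')$ and $(\bar x,0)$ is $(w^-(s),F^-(w^-(s)))$. The two applications together give

$$\Psi_{F^+}(x)>\Psi_{F^-}(w^-(s)).$$

Only (3.8) was used, and it is symmetric in the second coordinate. So the same conclusion holds with the signs exchanged. Therefore (3.11) holds for a sign at which $\Psi_{F^\pm}(w^\pm(s))$ is smallest. $\square$

We can now bound from below the number of steps, whatever the step size rule.

**Theorem 3.2** *Suppose that $S$ has a flat, and let $\ell_0$ be as in (3.8). Let $\Psi$ be a modulus-free merit function, $\mu>0$ and $L\ge4\mu/\ell_0$. Then there is a $C^\infty$ mapping $F$ with modulus $\mu$ and an $L$-Lipschitz Jacobian of norm at most $4\mu$, and there are points $x^0\in S\setminus\{x^*\}$ arbitrarily close to its solution $x^*$, with the following property. If*

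$$x^{k+1}=x^k+t_kd(x^k),\qquad t_k\in[0,1],\qquad\Psi_F(x^{k+1})\le\Psi_F(x^0)\qquad(0\le k<m)$$

*and $\|x^m-x^*\|\le\frac12\|x^0-x^*\|$, then*

$$m>\frac{\ell_0L}{400\mu}.$$

**Proof.** Multiplying $F$ by a positive constant does not change its Newton directions, and $F\mapsto\Psi_{2\mu F}$ is again modulus-free. Thus we may assume $\mu=1/2$.

Take $\ell=\ell_0$. By Lemma 3.4, one fixed sign satisfies (3.11) for arbitrarily small $s$. By symmetry let it be $+$. For such an $s$, take $F=F^+$ and $x^0=w^+(s)$.

Write $a_k=x^k_1$, $p_k=F_2(x^k)$ and $\delta_k=a_k-a_{k+1}$. By (3.10),

$$a_{k+1}=(1-t_k)a_k,\qquad p_{k+1}=(1-t_k)p_k+\frac L2\delta_k^2 . \tag{3.12}$$

Since $p_0=-s^2/\ell$, (3.11) and (3.12) give $-s^2/\ell\le p_k<5s^2/\ell$ for all $k\le m$.

We have $a_m\le9s/16$. Let $j\le m$ be the first index with $a_j\le9s/16$. For $k\le j-2$, (3.12) gives

$$\frac{p_{k+1}}{a_{k+1}}\ge\frac{p_k}{a_k}+\frac{L\delta_k^2}{2s}.$$

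As $p_0/a_0=-s/\ell$ and $p_{j-1}/a_{j-1}<9s/\ell$, it follows that $\frac L2\sum_{k\le j-2}\delta_k^2<10s^2/\ell$. For the last step, (3.12) gives $\frac L2\delta_{j-1}^2<6s^2/\ell$. By the Cauchy–Schwarz inequality,

$$\Big(\frac{7s}{16}\Big)^2\le\Big(\sum_{k<j}\delta_k\Big)^2\le j\sum_{k<j}\delta_k^2<\frac{32js^2}{L\ell}.$$

Hence $m\ge j>L\ell/200$. $\square$

Theorem 3.2 also covers nonmonotone searches that stay in the initial level set. For the backtracking method, the delay can be made to recur infinitely often in a single run. This gives our main result.

**Theorem 3.3** *The following statements are equivalent.*

*(a) The set $S$ has no flat.*

*(b) There are a modulus-free merit function $\Psi$ and a forcing term $\Delta$ such that, for every $F\in\mathcal F(0)$ and $x^0\in S$, GNEW$(\Psi,\Delta)$ is well defined and converges Q-quadratically to $x^*$.*

*(c) Statement (b) holds with "Q-superlinearly" in place of "Q-quadratically".*

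**Proof.** Theorem 3.1 shows that (a) implies (b), and (b) implies (c). Suppose that (c) holds and that $S$ has a flat. Along a convergent run, Lemma 2.1(c) gives

$$\|x^{k+1}-x^*\|\ge(1-t_k)\|x^k-x^*\|-O(\|x^k-x^*\|^2).$$

So we reach a contradiction if we construct an infinite run with $t_k\le\beta$ infinitely often.

Take $\ell=\ell_0$ and $L=10/\ell$. As before, we may assume that (3.11) holds with the sign $+$ for all $s$ in a set $\Sigma$ accumulating at zero. Write $x^*=(0,2\ell)$. By (3.10), $F_2^+(N(w^+(s)))=5s^2/\ell$. Thus, for $s\in\Sigma$, the unit step from $w^+(s)$ increases the merit value and is rejected.

Choose $s_1\in\Sigma$ and run the method for $F^+$ from $w^+(s_1)$. Steps with $t_k<1$ keep the first coordinate positive. If no unit step is ever taken, we have the required run. Otherwise the first unit step leads, by (3.10), to a point $z^1\ne x^*$ whose first coordinate is zero. There $F^+(z^1)=z^1-x^*$ and the Jacobian is $I$. We now change the Jacobian at this point so that the next iterate is again of the form $w^+(s)$.

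Suppose inductively that the run for $F^++P_1+\dots+P_{j-1}$ has passed through $w^+(s_j)$ and reached such a point $z^j\in B^+(s_j)$, and that the supports of $P_1,\dots,P_{j-1}$ miss $B^+(s_j)$. Then $z^j$ is not an earlier iterate. Take a smooth function $\chi_j$ equal to $1$ near $z^j$ and supported within distance $2^{-j}$ of $z^j$. Choose its support to exclude $x^*$ and the finitely many iterates and trial points, other than $z^j$, used so far. For $s_{j+1}\in\Sigma$ and $w=w^+(s_{j+1})$, put

$$P_j(x)=-\chi_j(x)\frac{\langle w-z^j,x-z^j\rangle}{\|w-z^j\|^2}\,(w-x^*).$$

Choose $s_{j+1}\le s_j/2$ so small that

- the derivatives of $P_j$ of orders $0,\dots,j$ have norm at most $2^{-j-2}$;
- $B^+(s_{j+1})$ misses the support of $\chi_j$;
- $\Psi_{F^+}(w)\le\gamma\Psi_{F^+}(z^j)$.

This is possible because $w\to x^*$ as $s_{j+1}\to0$.

The mapping $P_j$ vanishes near all earlier iterates and at all trial points used so far, including $z^j$. By Lemma 3.2(a) and the locality of $\Delta$, adding $P_j$ leaves the run up to $z^j$ unchanged. The new linearization at $z^j$ vanishes at $w$. Hence $N(z^j)=w$, and Step 2a accepts this point. Near $B^+(s_{j+1})$ the mapping still equals $F^+$, so the unit step from $w$ is rejected.

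If no further unit step occurs, we again have the required run. Otherwise we obtain $z^{j+1}$ and continue.

If the construction never ends, put $F=F^++\sum_jP_j$. This mapping is $C^\infty$, has modulus at least $1/4$, and vanishes at $x^*$. The supports of the $P_j$ accumulate only at $x^*$, so near each iterate or trial point the sum is finite. The run for $F$ is therefore the one constructed, and it has $t_k\le\beta$ at every $w^+(s_j)$. $\square$

**Remark 3.2** The mappings $F^\pm$ vanish at their solutions, so strict complementarity fails. This agrees with [8]. On a polyhedron with a flat, one may drop either the knowledge of $\mu$, as in [8] for bounded $S$, or strict complementarity, as in [12]. Theorem 3.3 shows that no merit function in the sense of Definition 2.1 lets GNEW drop both. $\square$

Suppose now that a small lower bound $\mu_0$ on the modulus is known. The next corollary shows that no merit function guarantees a substantially larger region of unit steps than the regularized gap function.

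**Corollary 3.1** *Let $0<\mu_0<\mu$ and $L>0$, and put $R=\sqrt{\mu_0\mu}/L$.*

*(a) If $F$ has modulus $\mu$ and an $L$-Lipschitz Jacobian, then $f_{\mu_0}(N(x))\le\frac14f_{\mu_0}(x)$ for all $x\in S$ with $\|x-x^*\|\le R/2$.*

*(b) Suppose that $S$ has a flat, $\mu\ge7200\mu_0$ and $L\ge20\mu/\ell_0$. For every merit function $\Psi$ for $\mathcal F(\mu_0)$, there are a $C^\infty$ mapping $F$ as in (a) and a point $x\in S$ with $\|x-x^*\|\le100R$ and $\Psi_F(N(x))>\Psi_F(x)$.*

**Proof.** (a) Here $Lr\le\mu/2$. By (2.1) and (2.2),

$$f_{\mu_0}(N(x))\le\max_{\tau\ge0}\Big\{Lr^2\tau-\frac{\mu_0}2\tau^2\Big\}=\frac{L^2r^4}{2\mu_0}.$$

Taking $y=x^*$ in (2.3) gives $f_{\mu_0}(x)\ge\mu r^2/2$, and (a) follows.

(b) Dividing $F$, $\mu_0$, $\mu$ and $L$ by $2\mu$ leaves $R$ unchanged, so we may assume $\mu=1/2$. Take $\ell=10/L$ and $s=60\sqrt{\mu_0}/L$. These satisfy the hypotheses of Lemma 3.4. By (3.10) and (3.11), for one sign the unit step from $w^\pm(s)$ increases the merit value. This point is within $9s/8<100R$ of the solution. $\square$

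### 3.3. A matching upper bound

Finally we show that the order $L/\mu$ in Theorem 3.2 can be attained on every closed convex set. We use the weighted gap function

$$g(x)=\max_{y\in S}\frac{\langle F(x),x-y\rangle}{\omega(y)}.$$

For bounded $S$ and $\omega\equiv1$, this is the function used in [8]. For $\omega(y)=1+\|y\|^2$ and $\tau>0$, the inequality $g(x)\le\tau$ can be tested by projecting $-F(x)/(2\tau)$ onto $S$.

As in Lemma 3.1, $g$ is continuous and vanishes exactly at $x^*$. By Lemma 2.1,

$$g(x)\ge\frac{\mu r^2}{\omega(x^*)},\qquad g(x_t)\le(1-t)g(x)+\Lambda(x_t)\|e_t\|. \tag{3.13}$$

Hence $g$ is modulus-free. We replace Steps 2a and 2b by a two-sided rule of Goldstein type [4].

**Step 2'** If $g(x^k+d^k)\le\frac34g(x^k)$, put $t_k:=1$. Otherwise choose any $t_k\in(0,1)$ with

$$(1-t_k/2)\,g(x^k)\le g(x^k+t_kd^k)\le(1-t_k/4)\,g(x^k). \tag{3.14}$$

In the second case the quotient $(g(x)-g(x_t))/(tg(x))$ is continuous on $(0,1]$. It is less than $1/4$ at $t=1$, and by (3.13) it exceeds $1/2$ for all small $t$. So bisection finds a suitable $t_k$ in finitely many trials.

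**Theorem 3.4** *Suppose that Assumption A holds. The method with Step 2' converges to $x^*$ from every $x^0\in S$. Let $L>0$ be a Lipschitz constant of $J$ near $x^*$, and put*

$$m=\Big\lceil\frac{8\Lambda(x^*)\omega(x^*)L}{\mu}\Big\rceil .$$

*There is a neighborhood of $x^*$ such that, whenever $x^k\ne x^*$ lies in it, one of the next $m$ steps is a unit step and, unless the method stops earlier,*

$$\|x^{k+m}-x^*\|\le\frac L{2\mu}\|x^k-x^*\|^2. \tag{3.15}$$

*If $S$ is bounded and $\omega\equiv1$, then $m\le\lceil8L\operatorname{diam}(S)/\mu\rceil$.*

**Proof.** Write $g_k=g(x^k)$ and $r_k=\|x^k-x^*\|$. Since $g_k$ decreases, the iterates are bounded by (3.13). If $t_k<1$, then (3.13) and the left inequality in (3.14) give

$$\frac{t_k}2g_k\le\Lambda(x^{k+1})\|e_{t_k}\|. \tag{3.16}$$

By Lemma 2.1(d) and (3.13), the right side is $O(t_k^2g_k)$. Hence $t_k$ is bounded away from zero, $g_k\to0$ linearly, and $x^k\to x^*$.

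Take a ball about $x^*$ of radius at most $\mu/(2L)$ on which $J$ is $L$-Lipschitz and $\Lambda\le2\Lambda(x^*)$. For $x^k$ in this ball, (2.2) gives $r_{k+1}\le(1-t_k/2)r_k$, so all later iterates stay in it.

Consider the ratio $q_k=r_k^2/g_k$. By (3.13), $0<q_k\le\omega(x^*)/\mu$. If $t_k<1$, then (3.16) and (2.2) give

$$t_kq_k\ge\frac1{4\Lambda(x^*)L}.$$

In this case $g_{k+1}\ge(1-t_k/2)g_k>0$, and therefore

$$0<q_{k+1}\le(1-t_k/2)q_k\le q_k-\frac1{8\Lambda(x^*)L}.$$

This cannot hold $m$ times in succession, so one of the next $m$ steps is a unit step. Since the errors do not increase, Lemma 2.1(c) gives (3.15). $\square$

**Remark 3.3** The left inequality in (3.14) cannot be replaced by backtracking. Take $S=[0,1]\times[-1,1]$, $\omega\equiv1$ and $F(x)=(x_1,x_2+\varphi(x_1))$, with $\varphi$ as above for $L=8$. At $x=(s,-8s^2)$ with $0<s\le1/16$, we have

$$N(x)=(0,4s^2),\qquad g(x)=5s^2+32s^4,\qquad g(N(x))=4s^2+16s^4>\tfrac34g(x).$$

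The step $t=1/2$ satisfies the right inequality in (3.14) and leads to the point of the same curve with parameter $s/2$. A search by halving therefore takes $t_k=1/2$ forever and converges only linearly. $\square$

## 4. Concluding Remarks

For line searches along Newton directions with one fixed local merit function, we have settled the question about the modulus raised in [12]. Global and quadratic convergence of GNEW can be had without knowing $\mu$ exactly when the constraint set has no flat. Otherwise a delay of order $L/\mu$ can occur arbitrarily close to the solution, and a Goldstein search keeps the delay to that order.

Two questions remain. First, the merit function (3.2) is easy to evaluate when $S$ is given by a strongly convex constraint, but we do not have an equally practical choice for all sets without flats. Second, Lemma 3.2 relies on locality. We do not know whether a merit function that also samples $F$ at a bounded number of other points can escape the lower bound.
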